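# Request-Based Gossiping Can Take Quartic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed averaging problem, each of $n$ agents holds a number and must learn the mean by communicating with its neighbors. Liu, Mou, Morse, Anderson and Yu gave three deterministic request-based gossiping protocols for this problem. They proved that the third, accelerated one has time constant $O(mn^2)$ on a connected graph with $m$ edges. We show that this bound is tight up to a constant factor. For large $n$ and $2n\le m\le\binom n2$, we construct a graph with at most $m$ edges, and initial neighbor queues, for which all three protocols have time constant $\Omega(mn^2)$ from almost every initial vector in a nonempty open set. The worst case of the accelerated protocol is therefore $\Theta(n^4)$. On the complete graph, for large $n\equiv1\pmod{16}$, its worst case is $\Theta(n^3)$. There, for almost every initial vector, one fixed choice of initial queues forces this time constant and confines the whole network to eight gossips per step forever.

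## 1 Introduction

Consider $n$ agents at the vertices of a simple, undirected, connected graph $\mathbb A$ with $m$ edges. Each agent starts with a real number, and all are to approach the mean of these numbers by exchanging information along edges. We measure the speed of an algorithm by its *time constant*, the number of steps it needs in the long run to divide the error by $e$.

In a broadcast algorithm, each agent hears from all its neighbors at every step. With lazy Metropolis weights, the time constant is at most $71n^2$ on every graph [2, Lemma 2.2]. In a gossiping algorithm, each agent averages with at most one neighbor per step. The pairs may be drawn at random [3] or prescribed by a periodic schedule [4]. They may also be negotiated through requests, in which case deadlock has to be prevented [5, 6].

Liu, Mou, Morse, Anderson and Yu [1] studied three such negotiation protocols, in which each agent keeps a queue of its neighbors. The first can deadlock. The second always converges. The third converges at a rate no worse than $(1-4/n^2)^{1/m}$, so its time constant is at most $mn^2/4$.

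This bound looks pessimistic. The factor $m$ credits the network with one useful exchange per step, although $\lfloor n/2\rfloor$ gossips may be possible. Moreover, an agent that is waiting for one neighbor can accept a request from another, which tends to break up long chains of waiting agents. One might therefore expect an unfavorable initial order of the queues to wear off.

The closest lower bounds we know do not settle the matter. Olshevsky and Tsitsiklis [7] prove an $\Omega(n^2)$ bound for smooth memoryless updates. Nedić, Olshevsky, Ozdaglar and Tsitsiklis [8] obtain order $Bn^2$ for networks that are connected over every $B$ steps, by inserting idle steps into a freely chosen sequence of updates. A request-based protocol leaves no such freedom, because its initial state determines every later gossip.

We show that the bound of [1] is nevertheless attained, up to a constant factor, when the initial queues are chosen adversarially. We first treat the complete graph with large $n\equiv1\pmod{16}$. There, one choice of queues gives time constant $\Omega(n^3)$ for almost every initial vector, which matches an upper bound for the third protocol. We then attach a path to a complete graph. For large $n$ and any edge budget $2n\le m\le\binom n2$, this gives time constant $\Omega(mn^2)$ on a set of initial vectors of positive measure. Both lower bounds hold for all three protocols.

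Two earlier results are related in spirit. Barbosa and Gafni [9] showed that in scheduling by edge reversal, initial priorities can limit concurrency permanently. Sun and Ye [10] showed that cyclic coordinate descent and cyclic projections can be slower than their randomized versions by order $n^2$. In both settings, the order of operations does not depend on the data. Here it does, and our main construction is a slow schedule from which unequal values cannot make the protocols depart.

## 2 Gossiping

Agent $i$ holds a real value $x_i(t)$ at time $t=0,1,\dots$. If neighbors $i$ and $j$ *gossip* at time $t$, both hold $(x_i(t)+x_j(t))/2$ at time $t+1$. An agent that does not gossip keeps its value. A gossip is an orthogonal projection that preserves the mean $y_{\rm avg}$, and gossips with no common agent commute.

Write $\tilde x(t)=x(t)-y_{\rm avg}\mathbf 1$, and let $\|\cdot\|$ be the Euclidean norm. The time constant of a run is
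$$\mathcal T=\frac1{\ln(1/\rho)},\qquad \rho=\limsup_{t\to\infty}\|\tilde x(t)\|^{1/t}.$$
"Almost every" refers to Lebesgue measure.

### 2.1 Request-Based Protocols

We recall the protocols of [1]. Each agent $i$ has a queue listing its neighbors, in an arbitrary initial order. We say that $i$ *points to* the neighbor $i^*$ at the front. The *receivers* of $i$ are $i^*$ and the agents that point to $i$. One step of **Protocol III** is as follows.

1. If $x_i>x_{i^*}$, agent $i$ sends a request to $i^*$.
2. If $x_i<x_{i^*}$ and $i$ has received requests, it accepts the requester nearest the front of its queue, and the two gossip.
3. Agent $i$ moves to the back of its queue its gossip partner, if any, and all receivers whose values equaled its own at the start of the step. The moved labels keep their relative order.

In **Protocol II**, rule 3 is simpler. An agent that gossips moves only its partner. An agent that does not gossip moves $i^*$ if $x_i=x_{i^*}$, and otherwise moves nothing. **Protocol I** is Protocol II with $x_i\le x_{i^*}$ in rule 2.

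A *tie* is an equality $x_i=x_{i^*}$. In a step without ties, the three protocols act identically. Under each of them, two agents that point to each other and hold different values gossip.

### 2.2 Convergence Rate

Our examples will be compared with the following upper bounds.

**Proposition 1.** *Under Protocol III, $\mathcal T\le mn^2/4$ on every connected graph, and $\mathcal T\le m(n-1)<n^3/2$ on the complete graph.*

The first bound is [1, Proposition 5], which builds on [5]. The second is a small refinement. We prove both, following the approach of [1].

**Proof of Proposition 1:** Fix $t$. Call an edge *served* once, at time $t$ or later, its ends gossip or one of them points to the other in a tie. In either event each end moves the other to the back, and no other moves occur. Thus unserved neighbors precede served ones in every queue.

Suppose some edge is unserved. Following pointers from one of its ends leads along unserved edges into a cycle. A tie on this cycle serves a new edge. If there is no tie, an agent of least value on the cycle receives a request from its predecessor. It accepts a requester at least as near the front, which again serves a new edge. Hence the ends of each edge hold equal values at some time in $[t,t+m]$.

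Let $V=\sum_{i<j}|x_i-x_j|$, and let $\Delta$ be the total distance moved by all agents between times $t$ and $t+m$. A gossip of $i$ and $j$ removes the term $|x_i-x_j|$, which equals the total distance they move. It does not increase any sum $|x_i-x_k|+|x_j-x_k|$. So $V(t+m)\le V(t)-\Delta$.

For a level $z$, let $a(z)$ and $b(z)$ count the agents above and below $z$ at time $t$. Let $J(z)$ count the agents that reach or cross $z$ by time $t+m$. Then $V(t)=\int ab\,dz$ and $\int J\,dz\le\Delta$. Every edge joining the two sides has an end counted by $J$. Hence $J\ge1$ whenever $ab>0$, and $J\ge\min(a,b)$ on the complete graph.

Thus $ab\le\kappa J$, with $\kappa=n^2/4$ in general and $\kappa=n-1$ on the complete graph. It follows that $V(t+m)\le(1-1/\kappa)V(t)$. Since $V$ is a norm on $\mathbf 1^\perp$, we get $\mathcal T\le m\kappa$. ∎

## 3 Slow Request-Based Gossiping

We first construct a periodic schedule that the protocols follow in the absence of ties. We then show that it averages slowly. Finally, we use it to slow down an attached path.

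### 3.1 A Self-Enforcing Timetable

A *timetable* of period $P$ on a complete graph assigns to each pair of agents one residue class of times modulo $P$, at which the pair *meets*. No agent may have two meetings at once. An agent is *busy* at time $t$ if it has a meeting then, and *idle* otherwise.

Let $\operatorname{next}_i(t)$ be the partner in the first meeting of $i$ at a time $\ge t$. The timetable is *self-enforcing* if $\operatorname{next}_i(t)$ is busy at time $t$, for all $i$ and $t$. The queues are *aligned* at time $t$ if each agent lists the others in the order of its first meetings with them at times $\ge t$.

**Lemma 1.** *Suppose that at time $t$ the queues are aligned with a self-enforcing timetable and there is no tie. Then, under each protocol, the gossips at time $t$ are exactly the meetings at time $t$, and the queues are aligned at time $t+1$.*

**Proof of Lemma 1:** Agents that meet at time $t$ point to each other, so they gossip. Every other request is addressed to a busy agent. That agent is either making a request itself or accepting its partner, so the request fails. Each busy agent moves its partner to the back. This preserves alignment, because the pair next meets at time $t+P$. ∎

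Self-enforcement is a strong requirement when there are few meetings, since almost all agents are then idle and each must be waiting for one of the few busy ones. It can still be met.

**Proposition 2.** *For every $N\equiv1\pmod{16}$ with $N\ge49$, the complete graph on $N$ agents has a self-enforcing timetable of period $P=N(N-1)/16$ with exactly eight meetings at each time.*

**Proof of Proposition 2:** Write
$$N=8E+1,\qquad E=2D\ge6,\qquad P=ND=4E^2+D,$$
and label the agents modulo $N$. Meetings are indexed by pairs $(i,\tau)$ with $i\in\mathbb Z$ and $1\le\tau\le4E$. Meeting $(i,\tau)$ takes place at time $iD+\tau$, between the *host* $i$ and the *guest* $i-2h(\tau)-1$. We call $\tau$ the *age* of the meeting.

The function $h$ is given in the table below. The four middle rows form a block, repeated for $r=2,3,\dots,E-2$ in that order. The column $w$ is explained below, and the column $k$ is used in §3.2.

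| | $\tau$ | $h$ | $T=hE+\tau$ | $w$ | $k$ |
|---|---|---|---|---|---|
| start | $3E-1$ | $1$ | $4E-1$ | $D-1$ | $3$ |
| | $4E$ | $0$ | $4E$ | $1$ | $-2$ |
| | $1$ | $4$ | $4E+1$ | $1$ | $8$ |
| | $2E-1$ | $3$ | $5E-1$ | $E-2$ | $-2$ |
| | $3E+1$ | $2$ | $5E+1$ | $2$ | $-2$ |
| | $2E+1$ | $5$ | $7E+1$ | $2E$ | $6$ |
| | $E+1$ | $7$ | $8E+1$ | $E$ | $4$ |
| block $r$ | $r$ | $4r$ | $4rE+r$ | $1$ | $2$ |
| | $3E+r$ | $4r-2$ | $(4r+1)E+r$ | $E$ | $-4$ |
| | $2E+r$ | $4r+1$ | $(4r+3)E+r$ | $2E$ | $6$ |
| | $E+r$ | $4r+3$ | $(4r+4)E+r$ | $E$ | $4$ |
| end | $4E-1$ | $4E-6$ | $4E^2-2E-1$ | $E+1$ | $-2$ |
| | $2E$ | $4E-4$ | $4E^2-2E$ | $1$ | $4$ |
| | $E$ | $4E-2$ | $4E^2-E$ | $E$ | $4$ |
| | $E-1$ | $4E-1$ | $4E^2-1$ | $E-1$ | $2$ |
| | $3E$ | $4E-3$ | $4E^2$ | $1$ | $-4$ |

Sorting $\tau$ modulo $E$ and $h$ modulo $4$ shows that $h$ is a bijection from $\{1,\dots,4E\}$ to $\{0,\dots,4E-1\}$. The differences between host and guest are therefore $1,3,\dots,N-2$. For $0<\delta<N$, exactly one of $\delta$ and $N-\delta$ is odd. So every pair meets exactly once per period.

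Follow agent $j$, measuring time from $(j+1)D$. It is a host at times $1-D,\dots,7D$. It is then a guest at the times $T$ in the table, which increase strictly from $4E-1>7D$ to $4E^2$. It becomes a host again at time $P+1-D=4E^2+1$. Thus it never has two meetings at once, and it is busy at the step before each meeting that it hosts.

The column $w$ gives the time since the guest's previous meeting. In every row,
$$w\le\tau .$$
The guest has a given visit as its next meeting during the $w$ steps ending with that visit. During these steps, the host is holding its meetings of ages $\tau-w+1,\dots,\tau$, and so is busy. An idle agent's next meeting is always one in which it is a guest. Hence the timetable is self-enforcing.

Finally, the meetings at time $t$ correspond to the ages $\tau\in\{1,\dots,8D\}$ with $\tau\equiv t\pmod D$. There are eight of these. ∎

### 3.2 A Cubic Example

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n\equiv1\pmod{16}$, the complete graph on $n$ agents has initial queues with the following property. Under each of Protocols I, II and III, and for almost every $x(0)\in\mathbb R^n$, exactly eight gossips occur at every step and $\mathcal T\ge cn^3$.*

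By Proposition 1, the worst time constant of Protocol III on these graphs is thus $\Theta(n^3)$.

Fix the timetable of Proposition 2, with any choice of time origin. The *timetable iteration* is the linear process that performs a gossip at each meeting. Let $C$ be its matrix over the times $0,\dots,P-1$.

The theorem rests on two lemmas. The first excludes ties. This needs an argument because gossip matrices are singular, so two values could agree for every initial vector.

**Lemma 2.** *In the timetable iteration, for every agent $i$ and every $t\ge0$, the difference $x_i(t)-x_{\operatorname{next}_i(t)}(t)$ is a nonzero linear function of $x(0)$.*

**Lemma 3.** *There is an absolute constant $c_1$ such that, for large $N$, the restriction of $C$ to $\mathbf 1^\perp$ has spectral radius at least $e^{-c_1/N}$.*

**Proof of Lemma 2:** Write $2^tx_i(t)=a_i(t)\cdot x(0)$, where $a_i(t)$ is an integer vector, and work modulo $2$. If $i$ is idle at time $t$, then $a_i(t+1)\equiv0$. If $i$ and $j$ meet at time $t$, then
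$$a_i(t+1)=a_j(t+1)=a_i(t)+a_j(t).$$
Call this vector, taken modulo $2$, the *signature* of the meeting.

We claim that the eight signatures at any time $t\ge0$ are linearly independent over $\mathbb F_2$. At time $0$ they are the indicator vectors of disjoint pairs. At later times, a signature is the sum of the signatures of the meetings that its participants attended one step earlier.

The eight meetings at time $t$ form two quadruples with ages $(r,E+r,2E+r,3E+r)$, where $1\le r\le E$. At each step, $r$ advances cyclically by one. One step before a meeting of age $\tau$, its host attended a meeting of age $\tau-1$, or of age $3E$ if $\tau=1$. Its guest was busy one step earlier exactly when $w=1$, at the age given in the preceding row.

So if the quadruple at the preceding step has signatures $(\alpha,\beta,\gamma,\delta)$, the new signatures are
$$\begin{array}{ll}
(\gamma+\delta,\ \alpha,\ \beta,\ \gamma)&\text{if }r=1,\\
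(\alpha+\beta,\ \beta,\ \gamma,\ \delta)&\text{if }2\le r\le E-2,\\
(\alpha,\ \beta,\ \gamma,\ \delta)&\text{if }r=E-1,\\
(\alpha,\ \beta+\delta,\ \gamma+\alpha,\ \delta+\gamma)&\text{if }r=E.
\end{array}$$
All four maps are invertible, which proves the claim.

The lemma is clear for $t=0$. Let $t\ge1$ and $j=\operatorname{next}_i(t)$. If $i$ was idle at time $t-1$, then $j=\operatorname{next}_i(t-1)$ was busy. So at least one of $i,j$ was busy at time $t-1$. They did not meet each other then, since $j$ would now be the last of the upcoming partners of $i$. By the claim, $a_i(t)\not\equiv a_j(t)$. ∎

**Proof of Lemma 3:** Changing the time origin permutes the factors of $C$ cyclically and preserves its spectrum. We may therefore use the origin of §3.1.

We seek a complex solution of the timetable iteration, defined for all $t\in\mathbb Z$, in which meeting $(i,\tau)$ produces the value $\zeta^i\phi(\tau)$. Let $\tau^-$ be the age in the row preceding that of $\tau$, with $\tau^-=4E$ for the first row. The guest of $(i,\tau)$ comes from meeting $(i-k,\tau^-)$, where $k=(w+\tau^--\tau)/D$ is listed in the table. The host comes from $(i,\tau-1)$, or from $(i-6,3E)$ if $\tau=1$. We thus need
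$$2\phi(\tau)=\phi(\tau-1)+\zeta^{-k}\phi(\tau^-)\quad(1\le\tau\le4E),\qquad \phi(0):=\zeta^{-6}\phi(3E).\tag{1}$$

Let $\Phi_r$ be the column vector with entries $\phi(r),\phi(E+r),\phi(2E+r),\phi(3E+r)$. The equations of block $r$ say that $\Phi_r=S(\zeta)\Phi_{r-1}$. Here $S(\zeta)$ maps $(\alpha,\beta,\gamma,\delta)$ to $(\alpha',\beta',\gamma',\delta')$, where
$$2\alpha'=\alpha+\zeta^{-2}\beta,\quad 2\delta'=\delta+\zeta^4\alpha',\quad 2\gamma'=\gamma+\zeta^{-6}\delta',\quad 2\beta'=\beta+\zeta^{-4}\gamma'.\tag{2}$$

The other twelve equations involve only $\Phi_{E-2},\Phi_{E-1},\Phi_E,\Phi_1$, and their coefficients do not depend on $E$. Regard $\Phi_{E-2}$ as given. At $\zeta=1$, each of the twelve unknowns is the mean of two quantities, and following the host terms leads to an entry of $\Phi_{E-2}$ within three steps. By the maximum principle, this system is nonsingular. For $\zeta$ near $1$ it therefore yields $\Phi_1=R(\zeta)\Phi_{E-2}$, where $R$ is analytic, does not depend on $E$, and satisfies $R(1)\mathbf 1=\mathbf 1$.

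Put $\ell=E-3$. For $\zeta$ near $1$, the system (1) has a nonzero solution whenever
$$\det\big(I-R(\zeta)S(\zeta)^\ell\big)=0.\tag{3}$$

The matrix $S(1)$ is stochastic and irreducible, with positive diagonal. So $1$ is a simple eigenvalue, and the other eigenvalues lie inside the unit circle. The spectral projection $\Pi$ for the eigenvalue $1$ has range spanned by $\mathbf 1$, and hence $R(1)\Pi=\Pi$.

Write $\zeta=e^\nu$, and let $z$ be the eigenvalue of $S(e^\nu)$ near $1$. Substituting its eigenvector into (2) and multiplying the four relations gives $(2z-1)^4=\zeta^{-8}z^3$. Hence $\ln z=-\frac85\nu+O(\nu^2)$.

The spectral projection for $z$ is analytic in $\nu$. The rest of $S(e^\nu)^\ell$ is $O(\eta^\ell)$ for a fixed $\eta<1$, uniformly for small $\nu$. So, uniformly for $|\nu|\le5/\ell$,
$$R(e^\nu)S(e^\nu)^\ell=e^{-8\ell\nu/5}\,\Pi+O(1/\ell).$$
The determinant in (3) is therefore $1-e^{-8\ell\nu/5}+O(1/\ell)$.

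The main term vanishes at $\nu_0=5\pi\sqrt{-1}/(4\ell)$. For fixed $B$ and large $\ell$, the circle $|\nu-\nu_0|=B/\ell^2$ lies in the disc $|\nu|\le5/\ell$, and the main term has modulus at least $B/\ell$ on this circle. Choose $B$ larger than the constant in the error term. Rouché's theorem then gives a solution of (3) inside the circle. It satisfies $\zeta\ne1$ and $|\zeta|\ge e^{-B/\ell^2}$.

The resulting solution of the iteration obeys $x_{i+1}(t+D)=\zeta x_i(t)$, and $x(0)\neq0$ because $\phi\ne0$. The sum of its entries is conserved, and is also multiplied by $\zeta$ every $D$ steps, so this sum is zero. Finally, $Cx(0)=x(P)=\zeta^Nx(0)$, and $|\zeta|^N\ge e^{-BN/\ell^2}\ge e^{-c_1/N}$. ∎

**Proof of Theorem 1:** Take $N=n$ and align the queues at time $0$. By Lemma 2, the timetable iteration never has a tie unless $x(0)$ lies in a countable union of hyperplanes. Outside this union, Lemma 1 and induction show that each protocol performs the timetable iteration.

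The vectors $z\in\mathbf 1^\perp$ for which $\limsup_s\|C^sz\|^{1/s}$ is less than the spectral radius on $\mathbf 1^\perp$ form a proper subspace. So Lemma 3 gives, for almost every $x(0)$,
$$\mathcal T\ge \frac{PN}{c_1}=\frac{n^2(n-1)}{16c_1}.\qquad∎$$

### 3.3 A Quartic Example

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $2n\le m\le\binom n2$, there exist a connected graph with $n$ vertices and at most $m$ edges, initial queues, and a nonempty open set $U\subset\mathbb R^n$ such that, under each of Protocols I, II and III and for almost every $x(0)\in U$,*
$$\|\tilde x(t)\|\ge\frac12\exp\Big(-\frac{t}{c\,mn^2}\Big)\|\tilde x(0)\|\qquad\text{for all }t\ge0.$$

Together with Proposition 1, this determines the worst case.

**Corollary 1.** *For $n$ and $m$ as in Theorem 2, the supremum of the time constant of Protocol III, over connected graphs with $n$ vertices and at most $m$ edges, initial queues and initial values, is $\Theta(mn^2)$. With no restriction on the number of edges, it is $\Theta(n^4)$.*

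The graph consists of a complete graph $K$ on $N$ agents, with $N$ as in Proposition 2, and a path $p_0,p_1,\dots,p_L$ that shares only $p_0$ with $K$. We assume throughout that
$$L\ge100N.$$
Choose the time origin of the timetable so that $p_0$ is busy at time $-1$ and idle at times $0$ and $1$. This is possible because the table contains waits $w\ge3$.

We will make the protocols sweep the path once per period of the timetable. The period has order $N^2$, and the path needs order $L^2$ sweeps. The difficulty is that path agents wait for idle agents, so Lemma 1 does not protect them. We prevent unplanned requests by keeping each waiting path agent no higher than the agent it points to, for all time.

For a vector $y$, write $y_k$ for its entry at $p_k$ and $y_K$ for its restriction to $K$. Let $W$ perform the gossips $(p_0,p_1),\dots,(p_{L-1},p_L)$ in that order. Thus $y=Wu$ agrees with $u$ off the path, and
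$$2y_0=u_0+u_1,\qquad 2y_k=y_{k-1}+u_{k+1}\quad(1\le k<L),\qquad y_L=y_{L-1}.\tag{4}$$
Let $M$ be the map that applies $W$ and then applies $C$ to the entries in $K$. Call $y$ *descending* if $y_0>y_1>\dots>y_{L-1}$ and every entry of $y_K$ other than the one at $p_0$ exceeds $y_0$.

**Proposition 3.** *The matrix $M$ has an eigenvector $u^*\perp\mathbf 1$, with eigenvalue $\lambda\in[1-\pi^2/L^2,1)$, such that $Wu^*$ is descending and $u_0^*>\dots>u^*_{L-1}=u^*_L$. The eigenvalue $\lambda$ is simple, and every other eigenvalue of $M$ on $\mathbf 1^\perp$ has modulus less than $\lambda$.*

The proof uses two estimates, which depend only on the fact that each pair in $K$ meets once per period.

**Lemma 4.** *Let $z\in\mathbb R^K$ have entry $z_0$ at $p_0$, and let $Q=\|z\|^2-\|Cz\|^2$. Then*
$$\|Cz\|^2\le2Nz_0^2+8N^2Q.$$
*If $z\perp\mathbf 1$, then also $\|Cz\|\le\big(1-\frac1{4N+2}\big)\|z\|$.*

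**Proof of Lemma 4:** Let $d_i$ be the total distance moved by agent $i$ during the period. A gossip lowers the squared norm by the sum of the squares of its two moves. Each agent gossips $N-1$ times, so the Cauchy–Schwarz inequality gives $\sum_id_i^2\le NQ$.

Any two agents $i,j$ hold equal values at some moment. So any value held by $i$ is within $d_i+d_j$ of any value held by $j$. With $v=Cz$, this gives
$$\|v-z_0\mathbf 1\|\le\|d\|+\sqrt N\,d_{p_0}\le2N\sqrt Q,$$
and the first estimate follows. If $z\perp\mathbf 1$, then
$$N\|v\|^2=\sum_{i<j}(v_i-v_j)^2\le2N\sum_id_i^2\le2N^2Q.$$
Hence $\|v\|^2\le\frac{2N}{2N+1}\|z\|^2$, which implies the second estimate. ∎

**Proof of Proposition 3:** We first construct the eigenvector. On the path we use the classical form of the eigenvectors of a Gauss–Seidel sweep. For $\theta\in[\pi/(2L),\pi/L]$, set
$$\lambda=\cos^2\theta,\qquad y_k=-\cos^k\theta\,\cos((L-k)\theta),\qquad f=y_0-y_1/\lambda=\tan\theta\,\sin L\theta .$$
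Then $0<1-\lambda\le\pi^2/L^2$ and $y_L=y_{L-1}$. For $1\le k<L$,
$$2y_k=y_{k-1}+y_{k+1}/\lambda,\qquad y_{k-1}-y_k=\cos^{k-1}\theta\,\sin\theta\,\sin((L-k)\theta)>0.\tag{5}$$

Let $\mathbf e\in\mathbb R^K$ be the unit vector at $p_0$. We solve
$$(C-\lambda I)z=\lambda f\,\mathbf e.\tag{6}$$
Since $\frac1{4N+2}-\frac{\pi^2}{L^2}\ge\frac1{5N}$, Lemma 4 shows that $C-\lambda I$ has an inverse of norm at most $5N$ on $\mathbf 1^\perp$. So (6) has a unique solution, continuous in $\theta$, of the form
$$z=\lambda f\Big(\frac{\mathbf 1}{N(1-\lambda)}+\xi\Big),\qquad\|\xi\|\le5N.$$
Because $\frac1{N(1-\lambda)}\ge\frac{L^2}{\pi^2N}>5N$, all entries of $z$ are positive whenever $f>0$.

At $\theta=\pi/(2L)$ we have $z_0>0=y_0$. At $\theta=\pi/L$ we have $z_0=0<1=y_0$. Fix an intermediate $\theta$ at which $z_0=y_0$, and complete the vector $y$ by setting $y_K=z$. For this $\theta$ we have $f>0$.

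Define $u^*_K=z+f\mathbf e$, and $u_k^*=y_k/\lambda$ for $k\ge1$. By (4) and (5), $Wu^*=y$. By (6), $Mu^*=\lambda u^*$. Since $M$ preserves sums and $\lambda\neq1$, we have $u^*\perp\mathbf 1$. The stated order of the entries of $u^*$ follows from (5) and $u_0^*-u_1^*=2f$.

If the minimum of $z$ were attained at an agent $i\ne p_0$, then (6) would give $\lambda z_i=(Cz)_i\ge z_i>0$, which is impossible. So $y$ is descending.

It remains to bound the other eigenvalues. We do this through the third largest singular value $\sigma_3$ of $M$. For an arbitrary real vector $u$, now write
$$y=Wu,\qquad G=\sum_{k=1}^L(y_{k-1}-y_k)^2,\qquad Q=\|y_K\|^2-\|Cy_K\|^2.$$
For $1\le k<L$, the gossip $(p_k,p_{k+1})$ moves each participant by $|y_{k-1}-y_k|$. Hence
$$\|u\|^2-\|Mu\|^2\ge2G+Q.$$

Restrict $u$ by two linear conditions: $(y_1,\dots,y_L)$ must be orthogonal to the two lowest eigenvectors of the Laplacian of the path on $L$ vertices. The third lowest eigenvalue of that Laplacian is $4\sin^2(\pi/L)\ge39/L^2$, so $\sum_{k\ge1}y_k^2\le L^2G/39$. Also $\sum_{k\ge1}y_k=0$, so $y_0^2\le LG$ by the Cauchy–Schwarz inequality. Lemma 4 and $L\ge100N$ now give
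$$\|Mu\|^2\le\Big(\frac{L^2}{39}+2NL\Big)G+8N^2Q\le\frac{L^2}{42}(2G+Q)\le\frac{L^2}{42}\big(\|u\|^2-\|Mu\|^2\big).$$
By the min–max principle,
$$\sigma_3^2\le\frac1{1+42/L^2}<1-\frac{40}{L^2}\le\lambda^4.$$

Weyl's inequality [11, Theorem 3.3.2] bounds the product of the three largest eigenvalue moduli by the product of the three largest singular values. As $\|M\|\le1$, the latter product is at most $\sigma_3<\lambda^2$. Since $1$ and $\lambda$ are eigenvalues, no third eigenvalue, counted with multiplicity, has modulus at least $\lambda$. ∎

**Proof of Theorem 2:** Let $N$ be the largest integer with $N\equiv1\pmod{16}$ and $N\le\sqrt m/101$, and let $L=n-N$. For large $n$ we have $N\ge49$ and $L\ge100N$. The graph has at most $N^2/2+n\le m$ edges. Moreover, $P=\Theta(m)$ and $L=\Theta(n)$.

*Initial values.* By Proposition 3, the matrices $\lambda^{-s}M^s$ are uniformly bounded on $\mathbf 1^\perp$. So if $x(0)$ lies in a small open ball about $u^*$, then $\lambda^{-s}M^s\tilde x(0)$ is close to $u^*$ for all $s\ge0$. Being descending is an open condition, unchanged by positive scaling or by adding a multiple of $\mathbf 1$. We can therefore choose the ball so that, for all $s\ge0$,
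$$y^{[s]}:=WM^sx(0)\ \text{ is descending},\qquad\|M^s\tilde x(0)\|\ge\tfrac34\lambda^s\|\tilde x(0)\|.\tag{7}$$
Let $U$ be the part of this ball on which the initial values of $p_0,\dots,p_L$ decrease strictly. It is open and nonempty.

*Initial queues.* Align the queues in $K$ with the timetable, and put $p_1$ at the front of the queue of $p_0$. For $1\le k<L$, give $p_k$ the queue $(p_{k-1},p_{k+1})$.

*The planned process.* For $s\ge0$, stage $s$ consists of the meetings in $K$ at times $sP,\dots,sP+P-1$, together with the gossips $(p_k,p_{k+1})$ at times $sP+k$ for $0\le k<L$. There is one adjustment. For Protocol III and $s\ge1$, the last path gossip is postponed from $sP+L-1$ to $sP+L$. We call the skipped step a *pause*.

Stages may overlap in time, but each agent performs its gossips in the same order as in the powers of $M$. So its value after completing stages $0,\dots,s-1$ is its entry of $M^sx(0)$. For almost every $x(0)\in U$, this linear process has three properties.

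(a) At each gossip $(p_k,p_{k+1})$, agent $p_k$ is strictly higher than $p_{k+1}$.

(b) When $p_k$ with $k\ge1$ is not gossiping, it is strictly lower than $p_{k-1}$, with two exceptions. Agent $p_L$ may equal $p_{L-1}$, and $p_{L-1}$ equals $p_{L-2}$ during a pause.

(c) For every $i\in K$ and $t\ge0$, we have $x_i(t)\ne x_{\operatorname{next}_i(t)}(t)$, where "next" refers to the timetable on $K$.

To prove (a) and (b), note that all values in $K$ at times $sP+1,\dots,sP+P$ are weighted averages of the entries of $y_K^{[s]}$. They are therefore at least $y_0^{[s]}$. For $k\ge1$, agent $p_k$ holds $y_k^{[s]}$ between its gossips of stages $s$ and $s+1$. By (4), the difference at the gossip $(p_k,p_{k+1})$ of stage $s$ is $2(y_{k-1}^{[s]}-y_k^{[s]})$ for $k\ge1$. Thus (a) and (b) follow from (7) and the order of the initial values.

For (c), repeat the proof of Lemma 2 with vectors in $\mathbb Z^n$. The only additional gossips involving $K$ are those of $p_0$ at times $sP$. Since $p_0$ is idle at time $sP+1$, they do not change the signature of any meeting. So the differences in (c) are nonzero linear functions of $x(0)$, except possibly when $i=p_0$ and $t=sP+1$. In that case $p_0$ holds $y_0^{[s]}$, which by (7) is strictly less than every other value in $K$. Removing countably many hyperplanes from $U$ gives (c).

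*The protocols follow the plan.* We argue by induction on time, with the following invariant.

- The queues in $K$ list the neighbors in their planned order. In particular, $p_0$ points to $p_1$ exactly at the times $sP$, because $p_0$ is busy at time $sP-1$.
- For $k\ge1$, agent $p_k$ points to $p_{k-1}$, except at the time of a planned gossip $(p_k,p_{k+1})$.

The participants in a planned path gossip point to each other, so by (a) they gossip. By (b), no other agent $p_k$ with $k\ge1$ makes a request. In particular, $K$ receives no request from outside, and there is never a tie between $p_0$ and $p_1$. By (c) and the proof of Lemma 1, the gossips and queue updates in $K$ are the planned ones.

On the path, each gossiping agent moves its partner to the back, as the invariant requires. Only the two ties in (b) need attention.

A tie between $p_L$ and $p_{L-1}$ has no effect under Protocols I and II. Under Protocol III, it makes $p_{L-1}$ move $p_L$ to the back, where it already is. This matters only when $p_{L-1}$ is gossiping with $p_{L-2}$ in a stage $s\ge1$. Then both labels are moved, and the queue remains $(p_{L-2},p_L)$.

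At the following step, $p_{L-1}$ points to $p_{L-2}$ in a tie and moves it to the back. The queue of $p_{L-2}$ is unchanged, since $p_{L-1}$ is already last in it. This is exactly the planned pause, and the induction is complete.

*The error bound.* Given $t$, let $s=\lceil t/P\rceil$. All gossips before time $t$ belong to stages $0,\dots,s-1$. Applying the remaining gossips of these stages to $\tilde x(t)$ gives $M^s\tilde x(0)$ and cannot increase the norm. By (7),
$$\|\tilde x(t)\|\ge\tfrac34\lambda^{t/P+1}\|\tilde x(0)\|\ge\tfrac12\exp\Big(-\frac{2\pi^2t}{PL^2}\Big)\|\tilde x(0)\|.$$
Since $PL^2=\Theta(mn^2)$, the theorem follows. ∎

## 4 Concluding Remarks

The two factors in the bound of [1] are attained together, up to constants, in a single run. In the example of Theorem 2, the bridge $(p_0,p_1)$ is used once every $\Theta(m)$ steps, and $\Omega(n^2)$ such periods are needed to reduce the error by a factor of four. A better worst-case order therefore requires changing the protocol or restricting its initial queues.

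The example also bears on communication cost. The protocols use between $2n$ and $5n/2$ transmissions per step [1], against at most $2m$ for broadcasting. In Theorem 2 they need $\Omega(mn^3)$ transmissions per time constant, whereas lazy Metropolis broadcasting needs $O(mn^2)$ on the same graph. In the worst case, the saving per step thus becomes an overall loss of order at least $n$.

We have worked in the exact-arithmetic model of [1] and have not tried to optimize constants. Both examples need carefully chosen initial queues. We do not know whether choosing the initial queues at random gives a smaller worst-case order.
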